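# Torpid Mixing of Parallel and Simulated Tempering on the Sherrington–Kirkpatrick Spin Glass

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the spectral gaps of parallel and simulated tempering for the Sherrington–Kirkpatrick model with Gaussian couplings and no external field. Fix any target inverse temperature above the critical value 1, and take any ladder of inverse temperatures that starts at or below 1, with local reversible updates at each level. With high probability over the couplings, simulated tempering with subexponentially many levels has an exponentially small spectral gap. So does parallel tempering, unless the ladder splits into two groups between which swaps are exponentially rarely accepted. We also show that Glauber dynamics has an exponentially small gap on an interval of temperatures immediately below the critical one. The proof constructs a metastable state near the critical point and shows that neither heating nor cooling releases a chain from it. The results concern the spectral gap, and hence worst-case starting states.

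**Key words:** Markov chain, spectral gap, tempering, spin glass, Parisi formula.

**AMS Subject Classification:** Primary 60J10; Secondary 65C40, 82B44.

## 1 Introduction

Parallel and simulated tempering [13; 15; 19] sample from a multimodal distribution by linking it to flatter distributions at higher temperatures. Disordered magnets were among their first applications, and parallel tempering is the standard method for simulating spin glasses. It is therefore natural to ask whether tempering mixes rapidly on the basic mean-field spin glass, the Sherrington–Kirkpatrick (SK) model.

Madras and Zheng [18] proved rapid mixing for the mean-field Ising model, and general sufficient conditions are given in [25; 17]. Bhatnagar and Randall [6] proved torpid mixing for the mean-field Potts model, which has a first-order phase transition. Woodard, Schmidler and Huber [26] traced this failure to small *persistence*: a set that is hard to leave at low temperature has exponentially less probability at high temperature. Ebbers and Löwe [9] proved torpid mixing of the swapping chain for random energy models.

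The SK model has a continuous transition, and bottlenecks are much harder to find in it. Ben Arous and Jagannath [5] give conditions for slow mixing of mean-field spin glasses at a single temperature. Sellke [22] proved that Glauber dynamics for the SK model is exponentially slow at sufficiently low temperature, using configurations that are strictly stable under spin flips. This does not settle the question for tempering, which is designed to leave such traps by heating. El Alaoui, Montanari and Sellke [10] rule out low-temperature sampling by algorithms that are stable under perturbation of the couplings, a property not known for long runs of tempering. In physics, slow tempering is attributed to temperature chaos [20]. Temperature chaos has been established for the SK model [2], but does not by itself bound a spectral gap.

Here we prove that tempering with local updates is torpidly mixing on the zero-field SK model for every fixed target inverse temperature $\beta>1$. The ladder is assumed to reach the high-temperature phase $\beta\le1$. For simulated tempering we require subexponentially many levels. For parallel tempering we require that adjacent swaps are not exponentially rarely accepted. The argument also gives torpid mixing of Glauber dynamics for all $\beta>1$ sufficiently close to 1.

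The bottleneck comes from an approximate solution of equations of Thouless–Anderson–Palmer (TAP) type [24], of the kind counted non-rigorously by Bray and Moore [7]. We plant such a solution and prove by a second moment computation that the planted model is close to the original. This transfer follows Achlioptas and Coja-Oghlan [1], with a concentration step in the manner of Frieze [12]. Belius and Schmidt [4] made a related second moment computation for spherical models. We then estimate the free energy at a fixed overlap with the planted vector, as in [11; 8]. The main point is that this estimate holds at all temperatures on the ladder at once.

Section 3 states the results and reduces them to a statement about the Gibbs distributions, which is derived in Section 4 and interpreted in Section 5. The two main estimates are proven in the Appendices.

## 2 Preliminaries

For a transition matrix $P$ that is reversible with respect to $\pi$, let $\mathbf{Gap}(P)$ be one minus its second largest eigenvalue. For every set $S$ with $0<\pi[S]<1$,

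$$\mathbf{Gap}(P)\le\frac{\sum_{x\in S}\pi(x)P(x,S^c)}{\pi[S]\,\pi[S^c]}.\tag{1}$$

We call the numerator the *flow* out of $S$. A sequence of chains is *torpidly mixing* if its gap decreases exponentially in the problem size $M$.

### 2.1 The Sherrington–Kirkpatrick Model

Let $W$ be a symmetric $M\times M$ matrix with independent centered normal entries on and above the diagonal. The variance is $1/M$ off the diagonal and $2/M$ on it. Denote the law of $W$ by $\mathbb P$. For $\sigma\in\{-1,1\}^M$ define

$$H(\sigma)=\tfrac12\langle\sigma,W\sigma\rangle,\qquad Z_\beta[S]=\sum_{\sigma\in S}e^{\beta H(\sigma)},\qquad\pi_\beta[S]=Z_\beta[S]/Z_\beta,$$

where $Z_\beta$ is the sum over all $\sigma$.

Let $\gamma/\beta$ be a distribution function on $[0,1]$. Let $\Phi(s,y)$ solve the Parisi equation

$$\partial_s\Phi+\tfrac12\big(\Phi''+\gamma(s)\Phi'^2\big)=0,\qquad\Phi(1,y)=\beta^{-1}\ln(2\cosh\beta y),\tag{2}$$

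where primes denote $y$-derivatives. We use three known facts.

**(P1)** The limit $F(\beta)=\lim M^{-1}\mathbb E\ln Z_\beta$ equals $\beta\min_\gamma\{\Phi(0,0)-\frac12\int_0^1s\gamma(s)\,ds\}$ [14; 23].

**(P2)** The function $x\mapsto\beta\Phi(s,x/\beta)$ is even and convex, with second derivative at most 1. Each of its derivatives of order at least one is bounded and Lipschitz in $s$, uniformly over $\gamma$ and bounded $\beta$ [3; 16].

**(P3)** For the minimizing $\gamma$, $\Phi''(0,0)\le1$. This is the stability inequality of [3], which holds on the support of the Parisi measure, evaluated at the origin. The origin belongs to that support [3].

If $X(W)$ is $\Lambda$-Lipschitz in the operator norm, Gaussian concentration gives

$$\mathbb P(|X-\mathbb EX|\ge t)\le2\exp\{-Mt^2/(4\Lambda^2)\}.\tag{3}$$

This applies to $M^{-1}\ln Z_\beta[S]$ with $\Lambda=\beta/2$. Also $\|W\|\le3$ except with exponentially small probability.

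### 2.2 Parallel and Simulated Tempering

We use the chains of [26]. A *ladder* is a sequence $0\le\beta_0<\dots<\beta_N$. Level $k$ has a $\pi_{\beta_k}$-reversible kernel $T_k$, which we call *$c$-local* if it changes at most $cM$ spins in a step. Single-site Metropolis and Glauber updates are examples. The ladder and the kernels may depend on $W$.

**Parallel tempering.** The stationary distribution is $\prod_k\pi_{\beta_k}$. The move $T$ applies $T_k$ at a uniformly chosen level. The move $Q$ chooses two levels, uniformly among either adjacent pairs or all pairs, and exchanges their states with the Metropolis probability. Each move has holding probability $1/2$, and $P_{pt}=QTQ$.

**Simulated tempering.** The stationary probability of $(\sigma,k)$ is $\pi_{\beta_k}(\sigma)/(N+1)$. The move $T'$ applies $T_k$. The move $Q'$ is a Metropolis change of level, with either adjacent or uniform proposals. With the same holding probabilities, $P_{st}=Q'T'Q'$.

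## 3 Upper Bounds on the Spectral Gaps

**Theorem 3.1.** *For every $B>1$ there is $\bar\beta\in(1,B)$ with the following property. For each compact interval $I\subset(1,\bar\beta]$ there is $c>0$ such that, for large $M$, with probability at least $1-e^{-cM}$,*

$$\mathbf{Gap}(P_{pt})\le e^{-cM},\qquad\mathbf{Gap}(P_{st})\le(N+1)e^{-cM}$$

*for all ladders in $[0,B]$ having a level in $I$, and all $c$-local kernels.*

A ladder that steps over $I$ is nearly disconnected, which gives the following.

**Corollary 3.1.** *For every $\beta>1$ there is $c>0$ such that, for large $M$, with probability at least $1-e^{-cM}$, the following hold for all ladders with $\beta_0\le1$ and $\beta_N=\beta$, and all $c$-local kernels:*

1. *$\mathbf{Gap}(P_{st})\le(N+1)e^{-cM}$.*
2. *Either $\mathbf{Gap}(P_{pt})\le e^{-cM}$, or the ladder splits into a hot and a cold group such that every swap between the groups has stationary acceptance probability at most $e^{-cM}$. The first alternative holds whenever $\max_k(\beta_{k+1}-\beta_k)\le c$.*

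Taking $N=0$ in Theorem 3.1 gives a statement about a single temperature.

**Corollary 3.2.** *There is $\bar\beta>1$ such that for each $\beta\in(1,\bar\beta]$, Glauber dynamics for $\pi_\beta$ has an exponentially small spectral gap, except with exponentially small probability.*

The proofs use a variant of [26, Theorem 3.1] in which the cut moves with the temperature. Given a function $m(\sigma)$, a continuous map $\beta\mapsto m_\beta\in[0,1]$ and $\delta\in(0,1)$, define

$$A_\beta=\{\sigma:m(\sigma)>m_\beta\},\qquad C_\beta=\{\sigma:|m(\sigma)-m_\beta|\le\delta\}.$$

**Lemma 3.1.** *Suppose that the ladder lies in $[0,B]$, that each $T_k$ changes $m$ by at most $\delta$, and that $\pi_\beta[A_\beta]\le1/2$ for all $\beta$. Let $p=\sup_{\beta\le B}\pi_\beta[C_\beta]$ and $p^*=\max_k\pi_{\beta_k}[A_{\beta_k}]>0$. Then*

$$\mathbf{Gap}(P_{pt})\le\frac{34p}{\delta p^*},\qquad\mathbf{Gap}(P_{st})\le\frac{10(N+1)p}{\delta p^*}.$$

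*Proof.* Since $\ln\pi_\beta(\sigma)$ is concave in $\beta$,

$$\min\{\pi_\beta(\sigma),\pi_{\beta'}(\sigma)\}\le\pi_{\beta''}(\sigma)\qquad\text{for }\beta\le\beta''\le\beta'.\tag{4}$$

By the intermediate value theorem, $A_\beta\triangle A_{\beta'}$ is covered by at most $2/\delta$ sets $C_{\beta''}$ with $\beta''\in[\beta,\beta']$. Hence the sum of $\min\{\pi_\beta,\pi_{\beta'}\}$ over $A_\beta\triangle A_{\beta'}$ is at most $2p/\delta$. The flow of $T_k$ into $A_{\beta_k}$ is at most $p$. Also,

$$\sum_{\sigma'}\min\{\pi_\beta(\sigma)\pi_{\beta'}(\sigma'),\pi_{\beta'}(\sigma)\pi_\beta(\sigma')\}\le2\min\{\pi_\beta(\sigma),\pi_{\beta'}(\sigma)\}.\tag{5}$$

For parallel tempering, let $S$ be the event that no level $k$ has its state in $A_{\beta_k}$. Its complement has probability at least $p^*$. Conditionally on $S$, the move $T$ leaves $S$ with probability at most $2p$, and $Q$ does so with probability at most $4\cdot2\cdot2p/\delta$. The flow of a product of stationary kernels is at most the sum of their flows, so (1) gives the first bound.

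For simulated tempering, take $S=\{(\sigma,k):\sigma\in A_{\beta_k}\}$. Its probability lies between $p^*/(N+1)$ and $1/2$, and the flow out of it is at most $p+4p/\delta$. □

The cut is supplied by the next result. Put $\beta_\tau=1+\tau-K\tau^2$, where $K$ is an absolute constant chosen in Appendix B, and

$$L=\ln(1/\tau),\qquad\delta=\tau^6,\qquad m_\beta^2=\frac{0.99\,\tau}{\max\{\beta,1/2\}}.$$

**Theorem 3.2.** *Fix $B>1$ and a sufficiently small $\tau>0$. Except with probability exponentially small in $M$, there is $v\in\mathbb R^M$ with $|v|^2=M$ and $\|v\|_\infty\le2L$ such that, for $m(\sigma)=\langle v,\sigma\rangle/M$ and $A^*=\{m>m_{\beta_\tau}+\delta\}$,*

$$\sup_{0\le\beta\le B}\pi_\beta[C_\beta]\le\exp\{-10^{-5}\tau^5M\}\,\pi_{\beta_\tau}[A^*].$$

*Proof of Theorem 3.1.* Suppose $|\beta_k-\beta_\tau|\le\tau^6$. Then $A^*\subset A_{\beta_k}$, because $m_\beta$ is 1-Lipschitz in $\beta$. When $\|W\|\le3$, we also have $\pi_{\beta_k}\ge e^{-3\tau^6M}\pi_{\beta_\tau}$. Spin-flip symmetry gives $\pi_\beta[A_\beta]\le1/2$. A $c$-local move changes $m$ by at most $4Lc$, which is less than $\delta$ for small $c$. Lemma 3.1 now gives both bounds. If $\bar\beta$ is close enough to 1, finitely many intervals $(\beta_\tau-\tau^6,\beta_\tau+\tau^6)$ with admissible $\tau$ cover $I$. □

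## 4 Construction of the Bottleneck

From now on $B$ is fixed, $\tau$ is small, and $M\to\infty$ with $\tau$ fixed. Constants in estimates in $\tau$ depend only on $B$, and $\tilde O(\cdot)$ allows an additional fixed power of $L$. We write $Z$ for a standard normal variable and $h_n$ for the orthonormal Hermite polynomials. In particular $yh_3=2h_4+\sqrt3h_2$.

### 4.1 A Planted Model

Set

$$\epsilon=\tfrac23\tau^2,\qquad\mu=\tfrac52\epsilon,\qquad\theta=\mu\sqrt\epsilon.$$

Let $\rho$ be the law with density

$$w(y)=(1-\theta h_4(y)+\theta_0+\theta_2y^2)\,\mathbf 1(|y|\le L)$$

relative to the standard normal. The constants $\theta_0,\theta_2$ make the mass and the variance equal to one. They, and all other truncation errors, are smaller than any power of $\tau$.

Choose $s_0>0$ with $E_\rho\tanh^2(s_0y)=\tau$, so that $s_0^2=\tau+O(\tau^2)$. Define

$$x(y)=\sqrt{(1-\mu)/\tau}\,\tanh(s_0y),\qquad\ell=E[Zx(Z)],$$
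$$\xi(y)=x(y)-\ell y,\qquad g(y)=\ell x(y)+y.$$

Taylor expansion gives $\xi=-\sqrt\epsilon\,h_3+\tilde O(\tau^2)$ on $[-L,L]$, and likewise for the first derivative. Since $E[Z\xi(Z)]=0$ and $E_\rho x^2=1-\mu$,

$$\Delta_0:=E_\rho[y\xi]=5\epsilon^2+\tilde O(\tau^5),\quad n_0:=E_\rho\xi^2=\epsilon+\tilde O(\tau^3),\quad\alpha:=1-\ell=\tfrac74\epsilon+\tilde O(\tau^3).\tag{6}$$

Put $\hat x=x/\sqrt{1-\mu}$ and $\hat g=g/\sqrt{1-\mu}$, and

$$a_0=\frac{\ell+\Delta_0}{1-\mu},\qquad a=E_\rho[\hat x\hat g]=\ell+a_0,\qquad b=E_\rho\hat g^2-a^2=\frac1{1-\mu}-a_0^2.$$

Direct expansion gives $2-a-b=(\mu-\alpha)^2-\alpha\mu+\Delta_0+O(\tau^6)$. Therefore

$$a_0=1+\tfrac12(\mu-\epsilon)+\tilde O(\tau^3),\qquad b=\epsilon+\tilde O(\tau^3),\qquad2-a-b=\tfrac{19}{36}\tau^4+\tilde O(\tau^5).\tag{7}$$

Functions of $y$ act coordinatewise on vectors. Let $\mathscr Y$ be the set of $y\in[-L,L]^M$ whose empirical law is within Wasserstein-1 distance $M^{-1/4}$ of $\rho$. Then $\rho^{\otimes M}(\mathscr Y)\to1$. Let $\varphi_\eta$ be the $N(0,\eta^2\mathrm I_M)$ density, with $\eta=\tau^{20}$, and define

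$$\mathcal Z(W)=\int_{\mathscr Y}\varphi_\eta\big(Wx(y)-g(y)\big)\,\rho^{\otimes M}(dy).$$

The *planted law* $\mathbb P^*$ of $(y,W)$ is proportional to $\mathbf 1_{\mathscr Y}\,\varphi_\eta(Wx-g)\,\rho^{\otimes M}(dy)\,\mathbb P(dW)$. Its $W$-marginal has density $\mathcal Z/\mathbb E\mathcal Z$ with respect to $\mathbb P$. The following is proven in Appendix A.

**Proposition 4.1.** $\displaystyle\limsup_{M\to\infty}\frac1M\ln\frac{\mathbb E\mathcal Z^2}{(\mathbb E\mathcal Z)^2}\le\tilde O(\tau^{11}).$

### 4.2 The Well and the Barrier

Define

$$G(u)=u\Big(\frac{u^4}{10}+\frac29u(1-u)-\frac{19}{72}\Big).$$

Then $G'(1)=1/72$, and $G(1)-G(0.99)>8.4\cdot10^{-5}$. The following is proven in Appendix B.

**Proposition 4.2.** *Let $v=\sqrt M\,x(y)/|x(y)|$. With $\mathbb P^*$-probability tending to one,*

$$\sup_{0\le\beta\le B}\big\{M^{-1}\ln Z_\beta[C_\beta]-F(\beta)\big\}\le G(0.99)\tau^5+\tilde O(\tau^{21/4}),\tag{8}$$

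$$M^{-1}\ln Z_{\beta_\tau}[A^*]-F(\beta_\tau)\ge G(1)\tau^5-\tilde O(\tau^{21/4}),\tag{9}$$

$$M^{-1}\ln Z_{\beta_\tau}[A^*]\ge\ln2+\beta_\tau^2/4-O(\tau^3).\tag{10}$$

### 4.3 Removing the Planting

By Proposition 4.1 and the Cauchy–Schwarz inequality, every event $E$ determined by $W$ satisfies, for large $M$,

$$\mathbb P(E)\ge\mathbb P^*(E)^2\exp\{-\tilde O(\tau^{11})M\}.\tag{11}$$

*Proof of Theorem 3.2.* Let $X(W)$ be the supremum, over $|v|^2=M$ and $\|v\|_\infty\le2L$, of the left side of (9) minus the left side of (8). For such $v$, the function $m$ ranges at least over $[-1/(2L),1/(2L)]$ in steps of at most $4L/M$, so all the sets involved are nonempty. The function $X$ is $B$-Lipschitz.

By Proposition 4.2 and (11), $X\ge8\cdot10^{-5}\tau^5$ with $\mathbb P$-probability at least $\exp\{-\tilde O(\tau^{11})M\}$. By (3), a deviation of $10^{-5}\tau^5$ from the mean has probability at most $2\exp\{-10^{-10}\tau^{10}M/(4B^2)\}$, which is smaller. Hence $\mathbb EX\ge7\cdot10^{-5}\tau^5$, and $X\ge6\cdot10^{-5}\tau^5$ except with exponentially small probability.

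Finally, (P1) and (3) on a finite grid, together with $\|W\|\le3$, give $\sup_{\beta\le B}|M^{-1}\ln Z_\beta-F(\beta)|\le\tau^6$ outside an event of exponentially small probability. □

*Proof of Corollary 3.1.* The same argument applied to (10) gives $F(\beta_\tau)\ge\ln2+\beta_\tau^2/4-O(\tau^3)$. Jensen's inequality gives $F(\beta_\tau)\le\ln2+\beta_\tau^2/4$. Thus $F$ is not affine on any interval $(1,\bar\beta]$.

Take $B=\beta$ and an interval $I=[b_1,b_2]\subset(1,\bar\beta]$ on which $F$ is not affine. If the ladder meets $I$, apply Theorem 3.1. Otherwise, for any levels $\beta_k<b_1$ and $\beta_l>b_2$, (4) gives

$$\sum_\sigma\min\{\pi_{\beta_k},\pi_{\beta_l}\}\le\sum_\sigma\sqrt{\pi_{b_1}\pi_{b_2}}=\frac{Z_{(b_1+b_2)/2}}{\sqrt{Z_{b_1}Z_{b_2}}}.$$

The right side is exponentially small by convexity of $F$ and (3). Now (5) bounds the swap acceptance probabilities. Applying (1) to the set of levels above $I$ bounds $\mathbf{Gap}(P_{st})$. □

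## 5 Interpretation of the Bottleneck

The vector $\sqrt\tau\,v$ plays the role of the mean of a weakly magnetized state. Its parameters balance two requirements. The second moment bound limits how atypical it can be. On the other hand, it must be atypical enough that the free energy increases as the magnetization grows toward it, which is the inequality $G'(1)>0$.

Heating does not release the chain, for the reason identified in [26]. At any fixed $\beta<1$, the bound (21) below shows that the cut costs free energy of order $\tau$. At $\beta_\tau$, the well behind it costs at most order $\tau^5$.

The well is located at an intermediate level of the ladder, so we must also rule out escape by cooling. In the regime that matters, the bound on the cut depends on the Parisi solution through the nonlinear susceptibility $\chi_3=-\Phi''''(0,0)/2$. The inequality $\chi_3\le\beta$, from Lemma B.1 and (P3), shows that a cut at squared magnetization $0.99\tau/\beta$ remains less probable than the well. No further information about the Parisi measure is needed.

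## 6 Conclusion

For every fixed $\beta>1$, no ladder that starts in the high-temperature phase makes tempering with local updates rapidly mixing on the SK model, provided that it has polynomially many levels and non-negligible swap rates. A first-order transition is not required, and refining the ladder does not help.

The well that we construct is expected to have exponentially small probability. Our results therefore do not exclude fast convergence from a well-chosen starting distribution. Theorem 3.1 also does not cover ladders that avoid a neighborhood of the critical point. In particular, we do not treat Glauber dynamics between the range of Corollary 3.2 and that of [22].

## Appendix A: Proof of the Second Moment Bound

In this appendix a prime denotes a second copy, and $y_\pm=(y\pm y')/\sqrt2$. The quantities $x_\pm$, $g_\pm$ and $\xi_\pm$ are defined in the same way.

**Reduction to couplings.** For fixed vectors $x,x'$,

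$$\mathrm{Cov}(Wx,Wx')=(\langle x,x'\rangle\mathrm I_M+x'x^T)/M.$$

The quantity $\mathbb E\varphi_\eta(Wx-g)$ is the density at $g$ of $Wx$ plus independent $N(0,\eta^2\mathrm I_M)$ noise. If $|x|^2=Mq$, $\langle x,g\rangle=MS$ and $|g|^2=M\Gamma$, its logarithm is $M\psi+O(1)$, where

$$\psi=-\tfrac12\ln\big(2\pi(q+\eta^2)\big)-\frac{\Gamma}{2(q+\eta^2)}+\frac{S^2}{2(q+\eta^2)(2q+\eta^2)}.$$

For two copies, rotate to the noisy versions of $Wx_+$ and $Wx_-$. Since $\eta>0$, the exponential rate of their joint density is a continuous function of the normalized inner products of $x,x',g,g'$. For $y,y'\in\mathscr Y$ we may therefore assume

$$\langle x_+,x_-\rangle=0,\qquad\langle g_+,x_-\rangle=-\langle g_-,x_+\rangle.$$

The only dependence between the two normal vectors is then a nonnegative correlation between the component of the first along $x_-$ and that of the second along $x_+$. These components are evaluated at numbers of opposite sign, so the correlation can only increase the quadratic form in the exponent. The rate is thus at most $\psi_++\psi_-$, where $\psi_\pm$ is computed from $(x_\pm,g_\pm)$.

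By Sanov's theorem and Varadhan's lemma on $[-L,L]^2$, it suffices to prove

$$\Theta:=\psi_++\psi_--2\psi_0-\mathrm{KL}(\nu\,|\,\rho\otimes\rho)\le\tilde O(\tau^{11})$$

for every coupling $\nu$ of $\rho$ with itself. Here inner products are replaced by $\nu$-expectations, and $\psi_0$ is the value for one copy.

Let $r=E_\nu[yy']$. We may assume $|r|<1$, since otherwise the relative entropy is infinite. Put

$$V_\pm=1\pm r,\qquad\Delta_\pm=E_\nu[y_\pm\xi_\pm]/V_\pm,\qquad n_\pm=E_\nu[\xi_\pm^2]/V_\pm,\qquad\varsigma_\pm=\eta^2/V_\pm.$$

Substitute $x=\ell y+\xi$ and $g=\ell x+y$. Up to a constant common to $\psi_\pm$ and $\psi_0$, we get $\psi_\pm=f(\Delta_\pm,n_\pm,\varsigma_\pm)-\frac12\ln V_\pm$, where

$$f(\Delta,n,\varsigma)=\frac12\Big(1-\ln U-\frac1U\Big)+\frac{(\ell(1-U)+\Delta)^2}{2U(2U-\varsigma)},\qquad U=\ell^2+2\ell\Delta+n+\varsigma.$$

Let $\mathcal N_r$ be the standard bivariate normal law with correlation $r$, and let $\nu_r=c_r^{-1}w(y)w(y')\mathcal N_r$ be a probability measure. Then $c_r=1+\theta^2r^4+O(\eta)$. Since $\nu$ has the second moments of $\mathcal N_r$,

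$$D:=\mathrm{KL}(\nu\,|\,\nu_r)=\mathrm{KL}(\nu\,|\,\rho\otimes\rho)+\tfrac12\ln(1-r^2)+\ln c_r.$$

Writing $f_0=f(\Delta_0,n_0,0)$, we obtain

$$\Theta\le\sum_\pm f(\Delta_\pm,n_\pm,\varsigma_\pm)-2f_0+\theta^2r^4-D+O(\eta).\tag{12}$$

**The function $f$.** It is analytic near $\alpha=\Delta=n=\varsigma=0$. Give $\alpha,n,\varsigma$ weight one and $\Delta$ weight two. With $u=2\alpha-n-\varsigma$, its Taylor series is

$$f=\frac{u^3}{24}-\Big(\frac\alpha4+\frac n8\Big)u^2+\frac{u\Delta}2+(\text{terms of weight at least four}).\tag{13}$$

Let $\kappa=\alpha+n+|\Delta|^{1/2}$ be small. For all $U\ge1$,

$$f=\frac{U-1}{U+1}-\frac12\ln U+O\Big(\frac{\kappa(U-1)^2+\kappa^2(U-1)+\kappa^4}{U^2}\Big).$$

The first two terms sum to at most $-\frac13\big(\frac{U-1}{U+1}\big)^3$. It follows that, for an absolute constant $C$,

$$f\le C\kappa^3\ \text{ for all }\varsigma\ge0,\qquad f(\Delta,n,\varsigma)\le f(\Delta,n,0)\ \text{ for }\varsigma\ge C\kappa.\tag{14}$$

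**Comparison with $\nu_r$.** Since $\xi$ is odd and Lipschitz, $|\xi_\pm|\le\tilde O(\tau)|y_\pm|$. In particular $\Delta_\pm=\tilde O(\tau)$ and $n_\pm=\tilde O(\tau^2)$.

Let $\bar\Delta_\pm,\bar n_\pm$ be defined like $\Delta_\pm,n_\pm$, with expectations under $\nu_r$ and the same $V_\pm$. Under $\mathcal N_r$, the inner products of $h_4(y)$ with $yh_3(y)$, $y'h_3(y)$, $yh_3(y')$ and $y'h_3(y')$ are $2$, $2r$, $2r^3$ and $2r^4$. Hence, uniformly in $r$,

$$\bar\Delta_\pm=5\epsilon^2(1\pm r^3)+\tilde O(\tau^5),\qquad\bar n_\pm=\epsilon e_\pm+\tilde O(\tau^3),\qquad e_\pm:=1\mp r+r^2.\tag{15}$$

The variables $y_\pm/\sqrt{V_\pm}$ are standard normal under $\mathcal N_r$, and $\nu_r\le2\mathcal N_r$. If $|X|\le t(1+y_+^2/V_++y_-^2/V_-)$ with $t$ small, the entropy inequality therefore gives

$$E_\nu X-E_{\nu_r}X\le D+\ln E_{\nu_r}e^{X-E_{\nu_r}X}\le D+\tfrac12\mathrm{Var}_{\nu_r}X+O(t^3).\tag{16}$$

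Apply this to multiples of $y_\pm\xi_\pm/V_\pm$ and $\xi_\pm^2/V_\pm$, taking $t=\sqrt D$ when $D$ is small. When $D$ is not small, use the bounds on $\Delta_\pm$ and $n_\pm$ above. This yields

$$|\Delta_\pm-\bar\Delta_\pm|\le\tilde O(\tau)\sqrt D,\qquad|n_\pm-\bar n_\pm|\le\tilde O(\tau^2)\sqrt D.\tag{17}$$

By (12), (14) and Young's inequality,

$$\Theta\le\tilde O(\tau^6+\tau^{3/2}D^{3/4})-D\le\tilde O(\tau^6)-D/2.$$

We may thus assume $D=\tilde O(\tau^6)$, so that $\kappa=\tilde O(\tau^2)$. By (14) we may replace any $\varsigma_\pm\ge C\kappa$ by zero, and so assume $\varsigma_\pm=\tilde O(\tau^2)$. At a cost of $O(\eta)$ we also set $\varsigma_\pm=0$ whenever $V_\pm\ge\eta$.

**Expansion.** Let $\dot f_\pm=\partial_\Delta f(\bar\Delta_\pm,\bar n_\pm,\varsigma_\pm)$ and $\dot f_0=\partial_\Delta f(\Delta_0,n_0,0)$. We have $\partial_nf=\tilde O(\tau^4)$ and $\tau^6\sqrt D\le\tau^{11}+\tau D$. The marginals of $\nu$ force $\sum_\pm V_\pm\Delta_\pm=2\Delta_0$. Taylor's theorem and (17) now turn (12) into

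$$\Theta\le\Lambda+\sum_\pm(\dot f_\pm-\dot f_0V_\pm)(\Delta_\pm-\bar\Delta_\pm)+\theta^2r^4-(1-\tilde O(\tau))D+\tilde O(\tau^{11}),\tag{18}$$

where

$$\Lambda=\sum_\pm f(\bar\Delta_\pm,\bar n_\pm,\varsigma_\pm)-2f_0+\dot f_0\Big(2\Delta_0-\sum_\pm V_\pm\bar\Delta_\pm\Big).$$

Put $u_\pm=\frac72-e_\pm-\varsigma_\pm/\epsilon$ and $d_\pm=u_\pm-\frac52V_\pm$, so that $d_\pm=\tilde O(|r|)$. By (6), (13) and (15),

$$\frac\Lambda{\epsilon^3}=\sum_\pm\Big[\frac{u_\pm^3}{24}-\Big(\frac7{16}+\frac{e_\pm}8\Big)u_\pm^2+\frac52(1\pm r^3)u_\pm\Big]-\frac{325}{48}-\frac{25}2r^4+\tilde O(\tau)r^2,$$

$$\dot f_\pm-\dot f_0V_\pm=\tfrac12\epsilon d_\pm+\tilde O(\tau^3)|r|.$$

The factors $r^2$ and $|r|$ in the errors need justification only for $|r|\le1/2$, where $\varsigma_\pm=0$. There the estimates (15) also hold for the first two $r$-derivatives, by differentiating the normal density under the integral. In both displays the left side and the main term vanish at $r=0$, since $\nu_0=\rho\otimes\rho$. In the first display both are also even in $r$. This gives the stated factors.

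To bound the linear term of (18), define

$$X_\pm=\frac{(y\pm y')(h_3(y)\pm h_3(y'))}{2V_\pm}-\frac{\sqrt3}2\big(h_2(y)+h_2(y')\big).$$

The $h_2$ term has mean zero under $\nu$ and $O(\tau^6)$ under $\nu_r$. Under $\mathcal N_r$, the sum $\sum_\pm d_\pm X_\pm$ is the fourth Wiener chaos component of $Yh_3(y)+Y'h_3(y')$. Here $Y=\sum_\pm d_\pm(y\pm y')/(2V_\pm)$, and $Y'$ is obtained by exchanging $y$ and $y'$.

By Wick's formula, each of the two components has variance $EY^2+3(E[Yy])^2$, and their covariance is $r^3E[YY']+3r^2(E[Yy'])^2$. The total variance is therefore

$$\mathcal Q(d)=\sum_\pm e_\pm d_\pm^2+\tfrac32\big[(d_++d_-)^2+r^2(d_+-d_-)^2\big].$$

Apply (16) to

$$\tfrac12\epsilon\sum_\pm d_\pm\Big[y_\pm\xi_\pm/V_\pm+\tfrac12\sqrt{3\epsilon}\,\big(h_2(y)+h_2(y')\big)\Big],$$

divided by the coefficient $1-\tilde O(\tau)$ of $D$. Its leading part is $-\frac12\epsilon^{3/2}\sum_\pm d_\pm X_\pm$. The remaining errors are controlled by $\tau^4|r|\sqrt D\le\tau^7r^2+\tau D$ and $\tau^9|r|\le\tau^7r^2+\tau^{11}$. We conclude that

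$$\Theta\le\Lambda+\epsilon^3\big(\tfrac18\mathcal Q(d)+\tfrac{25}4r^4\big)+\tilde O(\tau^7r^2+\tau^{11}).$$

Expanding the square gives

$$\tfrac18\mathcal Q(d)=\tfrac18\mathcal Q(u)-\tfrac52\sum_\pm(1\pm r^3)u_\pm+\tfrac{25}4(1+r^4).$$

Hence $\Theta\le\epsilon^3\Theta_0+\tilde O(\tau^7r^2+\tau^{11})$, with

$$\Theta_0=\sum_\pm\Big(\frac{u_\pm^3}{24}-\frac{7u_\pm^2}{16}\Big)+\frac3{16}\big[(u_++u_-)^2+r^2(u_+-u_-)^2\big]-\frac{25}{48}.$$

**The sign of $\Theta_0$.** If $|r|\le1-\eta$, then $u_\pm=\frac52\pm r-r^2$, and

$$\Theta_0=r^2\Big(-\frac{19}{16}+r^2-\frac{r^4}{12}\Big)\le-\frac{13}{48}r^2.$$

If $r>1-\eta$, then up to errors $\tilde O(\eta)$ we have $u_+=\frac52$, $u_-\le\frac12$, and

$$\Theta_0=\sum_\pm u_\pm^2\Big(\frac{u_\pm}{24}-\frac1{16}\Big)-\frac{25}{48}\le-\frac{25}{96}.$$

The case $r<-1+\eta$ is symmetric. In every case $\epsilon^3\Theta_0$ absorbs the error $\tilde O(\tau^7r^2)$, which proves Proposition 4.1. □

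## Appendix B: Proof of the Free Energy Bounds

### B.1 The Parisi Equation Near the Origin

For a solution of (2), write $\chi_1=\Phi''(0,0)$ and $\chi_3=-\Phi''''(0,0)/2$.

**Lemma B.1.** *For every $\gamma$, $\ 0\le\chi_3\le\beta\chi_1^2$.*

*Proof.* Let $\mathcal L=\partial_s+\frac12\partial_y^2+\gamma\Phi'\partial_y$ and $\Upsilon=(\Phi''+\beta\Phi'^2)'$. Differentiating (2) gives

$$(\mathcal L+3\gamma\Phi'')\Phi'''=0,\qquad(\mathcal L+\gamma\Phi'')\Upsilon=2(\beta-\gamma)\Phi''\Phi'''.$$

Both $\Phi'''$ and $\Upsilon$ vanish at $y=0$. At $s=1$ we have $\Upsilon=0$, and $\Phi'''\le0$ for $y>0$. Apply the Feynman–Kac formula for the diffusion with generator $\mathcal L$, killed at zero. It gives first $\Phi'''\le0$ and then $\Upsilon\ge0$ for $y>0$. Differentiating these two inequalities at $y=0$ proves the lemma. □

Define $k(s,\omega)=E\Phi''(s,\omega\sqrt sZ)$ and

$$R(t,\omega)=t(1-\omega)+E\Phi(t,\omega\sqrt tZ)-\Phi(0,0)+\tfrac12\int_0^ts\gamma(s)\,ds.$$

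Let $\bar z=|1-\chi_1|+\int_0^t\gamma$. We write $\mathcal E$ for any error of size $\tilde O(\tau^{13/4}(\bar z+\tau^2))$.

**Lemma B.2.** *Let $\beta\in[1/2,B]$, $t\le2\tau$ and $\bar z\le2\tau^{1/4}$. For $s\le t$, the equation $\omega k(s,\omega)=1$ has a unique root $\omega=1+z(s)$ near 1. At this root,*

$$z(s)=\chi_1^{-1}-1+\int_0^s\gamma+O(\tau\bar z),\qquad E\Phi'(s,\omega\sqrt sZ)^2=s+O(s^3).$$

*For $d=O(\tau^2)$,*

$$R(t,1+z(t)+d)=\frac{\chi_3^4t^5}{10}-\frac{\chi_3^2t^3z(t)}3+\frac{td^2}2-J+\mathcal E,$$

*where*

$$J=\int_0^t\frac{\big(z(s)-(1+z(s))\chi_3^2s^2\big)^2}{2(1+z(s))}\,ds\ge0.$$

*Proof.* By (P2), $k=\chi_1+O(s)$ and $\partial_\omega k=O(s)$, which gives the root. By (2) and Gaussian integration by parts, for almost every $s$,

$$\partial_sk=\tfrac12(\omega^2-1)E\Phi''''-\gamma E[\Phi''^2+\Phi'\Phi''']=O(|\omega-1|)-\gamma(k^2+O(s)).$$

Implicit differentiation gives $dz/ds=\gamma(1+O(s))+O(|z|)$, and hence the formula for $z$.

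The Hermite expansion of the odd function $\Phi'(s,\omega\sqrt s\,\cdot)$ gives, at the root,

$$E\Phi'^2=s\omega^2k^2+\tfrac16s^3\omega^6(E\Phi'''')^2+O(s^5)=s+\tfrac23\chi_3^2s^3+O(s^3(s+\bar z)).$$

Since $\partial_\omega R=s(\omega k-1)$ vanishes at the root, (2) gives

$$\frac d{ds}R(s,1+z(s))=-\frac{z^2}{2(1+z)}-\frac\gamma2\big(E\Phi'^2-s\big).$$

Integrate this, using

$$\int_0^t\gamma s^3\,ds=t^3z(t)-3\int_0^ts^2z\,ds+O(\tau^4\bar z).$$

Completing the square gives the result for $d=0$. The general case follows from $\partial_\omega^2R=t(1+O(\tau+\bar z))$. □

For a function $Y$ of $y\sim\rho$, define

$$\mathcal G(t,Y)=\frac{at}2-tE_\rho[Y\hat x]+E_\rho\Phi(t,\sqrt tY)-\Phi(0,0)+\frac12\int_0^ts\gamma(s)\,ds.$$

In the setting of Lemma B.2, suppose that $Y$ is a positive multiple of $y+\lambda\xi$, with $\lambda=O(\bar z+\tau^2)$ and $E_\rho Y^2=\omega^2=1+O(\tau^{1/4})$. The fourth cumulant of $Y$ is

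$$-\sqrt{24}\,\theta-4\sqrt{6\epsilon}\,\lambda+\mathcal E/\tau^2=-4\tau(\mu+2\lambda)+\mathcal E/\tau^2.$$

Its moments of orders 6, 8 and 10 differ from those of $\omega Z$ by $\tilde O(\tau^3+\tau|\lambda|)$. Expanding the even function $\Phi(t,\cdot)$ with a remainder of order 12 therefore gives

$$\mathcal G(t,Y)=t\Big(\frac{a-2}2+\omega-E_\rho[Y\hat x]\Big)+R(t,\omega)+\frac{\chi_3\tau t^2}3(\mu+2\lambda)+\mathcal E.\tag{19}$$

### B.2 The Barrier

Condition on $y\in\mathscr Y$. Under $\mathbb P^*$, the matrix $W$ is conditioned on a noisy observation of $Wx$ being equal to $g$. The conditional noise has mean of norm $O(\eta^2\sqrt M)$ and covariance at most $\eta^2\mathrm I_M$. So $|Wx-g|\le2\eta\sqrt M$ with probability tending to one.

Let $\Pi$ be the projection orthogonal to $v$. The matrix $\Pi W\Pi$ is independent of $Wx$ under $\mathbb P$, so its law is unchanged. With probability tending to one we therefore have $\|W\|=O(1)$ and, uniformly in $\sigma$,

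$$H(\sigma)=X(\sigma)+m(\sigma)\langle\hat g,\sigma\rangle-\tfrac12a\,m(\sigma)^2M+O(\eta M).\tag{20}$$

Here $X$ is a centered Gaussian process with covariance $\langle\Pi\sigma,\Pi\sigma'\rangle^2/(2M)$.

Fix $\beta\in(0,B]$, let $\gamma$ be the minimizer in (P1), and put $t=m_\beta^2$. Let $S=\{|m-m_\beta|\le2\delta\}$. On $S$ the covariance of $X$ is $\frac M2(r-t)^2+O(\delta M)$, where $r=\langle\sigma,\sigma'\rangle/M$. Guerra's interpolation ([14]; [21, Chapter 3]) gives, for any $f\in\mathbb R^M$,

$$\mathbb E\ln\sum_{\sigma\in S}e^{\beta(X(\sigma)+\langle f,\sigma\rangle)}\le\beta\sum_i\Phi(t,f_i)-\frac{\beta M}2\int_t^1s\gamma(s)\,ds+O(\delta M).$$

To see this, take a Ruelle cascade with overlaps $q\in[t,1]$ whose distribution function approximates $\gamma/\beta$ on that interval. Use site fields of covariance $q-t$, and a compensating field of covariance $M(q^2-t^2)/2$. The comparison term is

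$$\tfrac12(r-t)^2-r(q-t)+\tfrac12(q^2-t^2)=\tfrac12(r-q)^2.$$

It is nonnegative and vanishes on the diagonal, as the interpolation requires. At the end of the interpolation, enlarge $S$ to the whole cube.

For a number $j$ with $\beta j=O(1)$, put $Y=\hat g+(j-a)\hat x$. Then $E_\rho[Y\hat x]=j$ and $E_\rho Y^2=j^2+b$. On $S$, (20) reads

$$\beta H(\sigma)=\beta\big(X(\sigma)+\sqrt t\,\langle Y,\sigma\rangle+Mt(a/2-j)\big)+O(\delta M).$$

By (P1) and Gaussian concentration, with probability tending to one,

$$M^{-1}\ln Z_\beta[S]-F(\beta)\le\beta\,\mathcal G(t,Y)+O(\delta).$$

Using a grid of values of $\beta$ with spacing $\delta$, we see that (8) follows if for each $\beta$ some $j$ gives $\beta\mathcal G\le G(0.99)\tau^5+\tilde O(\tau^{21/4})$. There are two cases.

*Case 1: $\beta<1/2$, or $\chi_1\le1-\tau^{1/4}$.* Second order expansion using (P2) and (7) gives

$$\beta\mathcal G=\beta t\big[1-j+\tfrac12\chi_1(j^2-1)\big]+O(\tau^2).\tag{21}$$

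For $\beta<1/2$ take $j=1/\beta$. Since $\chi_1\le\beta$, the main term is at most $-t(1-\beta)^2/2$. Otherwise take $j=1+\tau^{1/4}$, for which the main term is at most $-\beta t\sqrt\tau/2$. Both bounds are far below the required one.

*Case 2: $\beta\ge1/2$ and $\chi_1>1-\tau^{1/4}$.* By (P3), Lemma B.2 applies and $z:=z(t)\ge\bar z/2$. Put

$$u=\frac{\chi_3t}\tau,\qquad d=\frac{\tau^2}3(1-2u),\qquad\omega=1+z+d,\qquad j=\sqrt{\omega^2-b}.$$

Lemma B.1 and (P3) give $0\le u\le0.99$. The function $Y$ is proportional to $y+(j-a_0)x$, so (19) applies with $\lambda=(j-a_0)/(1+(j-a_0)\ell)$. By (7),

$$\mu+2\lambda=2(z+d)+\mathcal E/\tau^3,\qquad\omega-j=\frac b2-\frac\epsilon2(z+d)+\frac{\epsilon^2}8+\mathcal E/\tau.$$

Substitute these and Lemma B.2 into (19), use (7), and drop $-J$. This gives

$$\mathcal G\le t\tau^4\Big(\frac{u^4}{10}+\frac29u(1-u)-\frac{19}{72}\Big)-\frac{t\tau^2z}3(1-u)^2+\mathcal E.$$

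The second term absorbs the part of $\mathcal E$ proportional to $\bar z$. The polynomial in the first term is increasing for $u\ge0$, since its derivative $\frac25u^3-\frac49u+\frac29$ has minimum $\frac29-\frac8{27}\sqrt{10/27}>0$. As $\beta t=0.99\tau$ and $u\le0.99$, this proves (8).

### B.3 The Well

Let $\beta=\beta_\tau$ and $p_i=\tanh(s_0y_i)=\sqrt\tau\,\hat x(y_i)$. Draw independent spins with means $p_i$. Let $S$ be the set on which $\langle\sigma-p,x\rangle$ and $\langle\sigma-p,y\rangle$ are at most $M^{3/4}$ in absolute value. Its probability tends to one, and $S\subset A^*$ for large $M$. Each point of $S$ has probability $e^{-M\mathcal H+o(M)}$, where

$$\mathcal H=E_\rho[\ln(2\cosh s_0y)-s_0y\tanh s_0y].$$

On $S$ we have $\Pi\sigma=\sigma-p+o(\sqrt M)$, and (20) gives $H=X+a\tau M/2+O(\eta M)$.

Let $\Xi$ be the expectation of $\mathbf 1_Se^{\beta X}$ over these spins. Its mean over $X$ is $\exp\{M\beta^2(1-\tau)^2/4+o(M)\}$. Up to a factor $e^{o(M)}$, the ratio $\mathbb E\Xi^2/(\mathbb E\Xi)^2$ is the expectation of $e^{M\beta^2r^2/2}$ over two independent configurations restricted to $S$. Here $r=\langle\sigma-p,\sigma'-p\rangle/M\in[-1,1]$.

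The cumulant generating function of $(\sigma_i-p_i)(\sigma_i'-p_i)$ is smooth and even in $p_i$. For $|\lambda|\le2$ it therefore equals

$$\tfrac12(1-p_i^2)^2\lambda^2+\big(\ln\cosh\lambda-\tfrac12\lambda^2\big)+O(p_i^2|\lambda|^3).$$

The middle term is at most $-\lambda^4/C$ for an absolute constant $C$. The average over $i$ is thus at most $\frac12(1-2\tau+C'\tau^2)\lambda^2$, with $C'$ absolute. We choose $K$ large enough that this is at most $\lambda^2/(2\beta_\tau^2)$.

Chernoff's bound with $\lambda=\beta^2r$ then gives $\mathbb E\Xi^2\le e^{o(M)}(\mathbb E\Xi)^2$. By the Paley–Zygmund inequality and Gaussian concentration of $\ln\Xi$, with probability tending to one,

$$M^{-1}\ln Z_\beta[A^*]\ge\frac{\beta a\tau}2+\mathcal H+\frac{\beta^2(1-\tau)^2}4-O(\eta).\tag{22}$$

Since $\mathcal H=\ln2-\tau/2-\tau^2/4+O(\tau^3)$ and $a=2+O(\tau^2)$, this proves (10).

To compare (22) with $F(\beta)$, put $q=\beta-1=\tau-K\tau^2$. Use in (P1) the trial function $\gamma(s)=2s$ for $s<q$, and $\gamma(s)=\beta$ for $s\ge q$. For $s\ge q$,

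$$\Phi(s,y)=\beta^{-1}\ln(2\cosh\beta y)+\beta(1-s)/2.$$

It follows that the right side of (22), minus $F(\beta)$, is at least $\beta\mathcal G(\tau,\omega y)-O(\eta)$, where $\omega=s_0/(\beta\sqrt\tau)$.

The explicit form of $\Phi$ gives $\chi_1=1+O(\tau)$ and $\chi_3=1+O(\tau)$, so Lemma B.2 applies with $t=\tau$. At $s=q$ we have $\Phi''=\beta(1-\Phi'^2)$, and hence

$$(1+z(q))^{-1}=(1+q)\big(1-q+O(q^3)\big).$$

Thus $z(q)=q^2+O(\tau^3)$. The formula for $z$ in Lemma B.2 now gives $\bar z=O(\tau^2)$, and $z(s)=s^2+O(\tau^3)$ for $s\le q$. The interval $[q,\tau]$ has length $O(\tau^2)$, so $J=O(\tau^6)$. Also $\mathcal E=\tilde O(\tau^{21/4})$.

Gaussian integration by parts in the definition of $\ell$ shows that

$$\omega k(\tau,\omega)=\ell/\sqrt{1-\mu}=1-\epsilon/2+\tilde O(\tau^3).$$

Therefore $\omega=1+z(\tau)+d$ with $d=-\epsilon/2+\tilde O(\tau^3)$. Moreover $E_\rho[y\hat x]=\sqrt{1-b(1-\mu)}$, so

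$$\omega-E_\rho[\omega y\hat x]=\frac b2+\frac{\epsilon z(\tau)}2-\frac{\epsilon\mu}2-\frac{\epsilon^2}8+\tilde O(\tau^5).$$

Insert this and Lemma B.2 into (19) with $\lambda=0$. Since $\epsilon/2=\tau^2/3$, the terms in $z(\tau)$, $\mu$ and $\epsilon^2$ cancel. By (7), what remains is

$$\mathcal G(\tau,\omega y)=-\frac\tau2(2-a-b)+\frac{\tau^5}{10}+\mathcal E=G(1)\tau^5+\tilde O(\tau^{21/4}).$$

Since $\beta=1+O(\tau)$, this proves (9) and completes the proof of Proposition 4.2. □
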